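# ROC AND THE GAUSSIAN FORMULA: SHARP BOUNDS FOR THE LIKELIHOOD RATIO TEST WITH INDEPENDENT PIXELS

Claude

*Autonomous unpublished manuscript*

For data with independent coordinates of arbitrary distribution, we bound the area under the ROC curve (AUC) of the likelihood ratio test using only means and variances. In terms of a signal-to-noise parameter $\lambda$, the sharp bound is $AUC\ge\min\{\Phi(\sqrt\lambda),\,1-e^{-\lambda}/2\}$. Thus the Gaussian formula $\Phi(\sqrt\lambda)$ is a distribution-free lower bound exactly when it is at least $0.8924\ldots$. For $n$ coordinates of equal strength $s$, we find the exact minimum when $ns\le1.5364\ldots$ or $ns/(2+s)\ge8$, and the largest value of $1-AUC$ within a factor $1+O(1/n)$ otherwise. We also bound the whole ROC curve, sharply at every level when $\lambda\le3.07$. Finally, we give a sharp Gaussian upper bound in terms of Bhattacharyya coefficients, valid whenever that bound is at least $0.949$.

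**1. Introduction.** We determine how small

$$AUC=P(L(X)<L(Y))+\tfrac12P(L(X)=L(Y)) \tag{1}$$

can be when only means and variances are prescribed. Here $X=(X_1,\dots,X_n)$ is an image without a signal, $Y=(Y_1,\dots,Y_n)$ is an independent image with a signal, and $L$ is the likelihood ratio. Throughout, the coordinates ("pixels") of each image are independent. The ROC curve $R(\alpha)$ is the power of the most powerful randomized test of level $\alpha$, and (1) is the area under it [1]. In imaging this test is called the *ideal observer*.

For the lower bounds, assume that

$$s_j=\frac{(EY_j-EX_j)^2}{\operatorname{var}X_j+\operatorname{var}Y_j}\in(0,\infty),$$

and put

$$S=\sum_j s_j,\qquad \kappa_j=\frac{s_j}{1+s_j},\qquad \lambda=\sum_j\kappa_j .$$

The usual (Hotelling) signal-to-noise ratio is $SNR=\sqrt{2S}$. Since $S/(1+\max s_j)\le\lambda\le S$, the numbers $\lambda$ and $S$ nearly agree when no single pixel is strong. For Gaussian pixels with $\operatorname{var}X_j=\operatorname{var}Y_j$,

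$$AUC=\Phi(SNR/\sqrt2)=\Phi(\sqrt S). \tag{2}$$

Formula (2) is routinely applied to data that are not Gaussian. Clarkson, Denny and Shepp [6] pointed out the danger in this. They bounded the AUC of a test statistic assumed only to be unimodal, found a wide gap between their bound and (2), and asked for a compromise. At $SNR=2\sqrt6$, formula (2) gives $0.99973$ and their bound gives $0.5$. Ion, Klaassen and van den Heuvel [10] raised the latter to $0.9658$.

Our compromise is to assume independent pixels and nothing about their shape. Theorem 5 says that

$$AUC\ \ge\ \min\{\Phi(\sqrt\lambda),\ 1-\tfrac12e^{-\lambda}\},$$

and that this is the best bound in terms of $\lambda$, for every $\lambda$. The two expressions cross at $\lambda_*=1.5364\ldots$, where both equal $0.8924\ldots$. Above this value Gaussian noise is least favourable. Below it, the worst data are those in which a few rare pixels reveal the truth and the rest carry no information.

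No Lindeberg condition or higher moment is needed, and the log-likelihood ratio may be far from Gaussian. If $SNR=2\sqrt6$ is spread evenly over 100 independent pixels, Theorem 9 gives $AUC>0.9996$, whatever their distributions.

The closest earlier bounds for the ideal observer use the Bhattacharyya coefficient; see Barrett, Abbey and Clarkson [2], Shapiro [13] and Clarkson [5]. With the moment bound for that coefficient [12], they give

$$1-AUC\le\tfrac12\prod_j(1+s_j/2)^{-1}. \tag{3}$$

This has the right exponential rate, which also governs mean estimation under a variance bound [4, 16]. It is too large by a factor that grows without limit as pixels of fixed strength are added. Related estimates for products of Bernoulli laws appear in [11, 14].

We start from a Fourier formula of [2], and use convexity to reduce a product of transforms to a single frequency, as Haagerup [9] did for the Khintchine inequality. The single-frequency problem turns out to concern a Gaussian quadratic form. The constant $\lambda_*$ is the one found for such forms by Székely and Bakirov [15]; see also [3].

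Section 2 treats the AUC and the ROC curve. Section 3 treats strong pixels and gives exact results for $n$ equal pixels. Section 4 gives upper bounds and applies both bounds to photon counts. All results concern the ideal observer, which knows the distributions. We make no such claim for the linear observer.

**2. The formula of Barrett, Abbey and Clarkson—lower bounds for the ROC curve.** Consider one pixel, and let $f_0,f_1$ be its two densities with respect to a dominating measure. Regard

$$r=\frac{f_1-f_0}{f_1+f_0}\in[-1,1]$$

as a random variable under the mixture $(f_0+f_1)/2$. Then $Er=0$. Put

$$\Delta=Er^2,\qquad c=\sqrt{1-r^2},\qquad u=\operatorname{artanh}r=\tfrac12\log(f_1/f_0).$$

Primes denote an independent copy, and $U=|u-u'|$, with $U=0$ when $r=r'$. Define

$$M(t)=E[ce^{itu}],\qquad W(t)=|M(t)|^2=E[cc'\cos tU],$$

where terms with $c=0$ or $c'=0$ are zero. The Bhattacharyya coefficient of the pixel is $B=M(0)=Ec$. Let $T$ be a standard Cauchy variable, and write $E_T$ for expectation over $T$.

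THEOREM 1 (Barrett, Abbey and Clarkson [2]).

$$2(1-AUC)=E_T\prod_jW_j(T). \tag{4}$$

PROOF. Let $p,q$ be the densities of $X,Y$. Symmetrizing (1) gives

$$2(1-AUC)=\iint\min\{p(x)q(y),\,q(x)p(y)\}.$$

Now use $\min(a,b)=\sqrt{ab}\,E_T(b/a)^{iT/2}$ for $a,b>0$, and independence. □

The same identity shows that for $\tau>0$,

$$\min_\alpha\{\tau\alpha+1-R(\alpha)\}=\int\min(\tau p,q)\le\sqrt\tau\,E_T\prod_jW_j(T)^{1/2}. \tag{5}$$

For $0<U<\infty$ put $\rho=\operatorname{sech}U$ and

$$\xi_U(t)=\frac{1-\rho\cos tU}{1-\rho^2},$$

and let $\xi_\infty=1$, corresponding to $\rho=0$. By an *average* of a family of functions we mean their integral against a probability measure.

LEMMA 2. *For each pixel, $\Delta\ge s/(2+s)$, and there is an average $\bar\xi$ of the functions $\xi_U$, $0<U\le\infty$, such that*

$$W(t)\le1-\kappa\bar\xi(t)\qquad\text{for all }t.$$

PROOF. Let $\mu$ be the difference of the two means and $\sigma^2$ the average of the two variances, so that $s=\mu^2/(2\sigma^2)$. Under the mixture, the pixel value has variance $\sigma^2+\mu^2/4$ and covariance $\mu/2$ with $r$. The Cauchy–Schwarz inequality gives $\mu^2\le\Delta(4\sigma^2+\mu^2)$, which is the first assertion. Equivalently, $\kappa\le2\Delta/(1+\Delta)$.

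For $r\ne r'$ we have

$$\operatorname{sech}U=\frac{cc'}{1-rr'},\qquad \tanh U=\frac{|r-r'|}{1-rr'}.$$

Since $E(1-rr')=1$,

$$1-W(t)=E[1-rr'-cc'\cos tU]=E\left[\frac{(r-r')^2}{1-rr'}\,\xi_U(t);\ r\ne r'\right].$$

By the Cauchy–Schwarz inequality, the total weight on the right is at least

$$\frac{(E(r-r')^2)^2}{E[(r-r')^2(1-rr')]}=\frac{4\Delta^2}{2\Delta+2\Delta^2}\ge\kappa .$$

As $\xi_U\ge0$, the lemma follows. □

LEMMA 3. *Let $0<U<\infty$ and $\theta=\tanh^2(U/2)$. Then $\cos TU$ has the law of $(1-\theta T^2)/(1+\theta T^2)$. Consequently $\xi_U(T)$ has the law of $1/(1+\rho\cos\varphi)$, with $\varphi$ uniform on $(0,\pi)$.*

PROOF. The function $g(z)=(1+i\sqrt\theta z)/(1-i\sqrt\theta z)$ is bounded and analytic in the upper half-plane. It has modulus one on the real line, and $g(i)=e^{-U}$. Hence, for integers $k\ge0$,

$$E_Tg(T)^k=e^{-kU}=E_Te^{ikTU}.$$

So $g(T)$ and $e^{iTU}$ have the same law, and we take real parts. For the second assertion, substitute $\rho=(1-\theta)/(1+\theta)$ and $|T|=\tan(\varphi/2)$. □

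Define, for $0\le\rho\le1$ and $x\ge0$,

$$J(\rho,x)=\frac1\pi\int_0^\pi\exp\Bigl(-\frac{x}{1+\rho\cos\varphi}\Bigr)d\varphi .$$

Then $J(0,x)=e^{-x}$, and Craig's formula [7] reads

$$J(1,x)=E_Te^{-x(1+T^2)/2}=2\Phi(-\sqrt x). \tag{6}$$

Let

$$\Psi(x)=\max\{e^{-x},\,2\Phi(-\sqrt x)\}.$$

The function $e^xJ(1,x)$ is strictly convex, equals 1 at zero, initially decreases, and tends to infinity. It therefore equals 1 at exactly one positive point $\lambda_*=1.5364\ldots$. Thus $\Psi(x)=e^{-x}$ for $x\le\lambda_*$, and $\Psi(x)=2\Phi(-\sqrt x)$ for $x\ge\lambda_*$.

In polar coordinates, $J(\rho,x)$ is the probability that $\frac{1+\rho}2G_1^2+\frac{1-\rho}2G_2^2$ exceeds $x$, for independent standard normal $G_1,G_2$. The next lemma therefore belongs to the theory in [3, 15]. We give a direct proof covering all $x$.

LEMMA 4. *$J(\rho,x)\le\Psi(x)$ for $0\le\rho\le1$ and $x\ge0$.*

PROOF. Let $0<\rho<1$, $x>0$ and $y=\rho x/(1-\rho^2)$. Write $I_0,I_1$ for the modified Bessel functions evaluated at $y$. The substitution $(1+\rho\cos\varphi)(1-\rho\cos\omega)=1-\rho^2$ gives

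$$\partial_xJ=-(1-\rho^2)^{-1/2}e^{-x/(1-\rho^2)}I_0 .$$

It follows that

$$\partial_\rho J=x(1-\rho^2)^{-3/2}e^{-x/(1-\rho^2)}(I_1-\rho I_0).$$

Indeed, both sides vanish at $x=0$. Using $I_0'=I_1$ and $(yI_1)'=yI_0$, both have $x$-derivative

$$(1-\rho^2)^{-3/2}e^{-x/(1-\rho^2)}\bigl[(2y-\rho)I_0-(\rho+\rho^{-1})yI_1\bigr].$$

Fix $x$. The sign of $\partial_\rho J$ is that of $F(\rho)=A(y)-\rho$, where $A=I_1/I_0$ satisfies $A'=1-A/y-A^2$. At any zero of $F$, this equation gives

$$F'(\rho)=k(\rho):=(x-1)\frac{1+\rho^2}{1-\rho^2}-1 .$$

Also $F(\rho)=(x/2-1)\rho+O(\rho^3)$ near zero.

Suppose that $F(\rho_1)>0>F(\rho_2)$ with $\rho_1<\rho_2$. Then $F$ has a zero $\rho_3>\rho_1$ with $k(\rho_3)\le0$. This forces $x<2$, so $F$ is negative near zero. Hence $F$ also has a zero $\rho_0<\rho_1$ with $k(\rho_0)\ge0$. That forces $x>1$, so $k$ is strictly increasing and $k(\rho_3)>0$, a contradiction.

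Thus $\partial_\rho J$ never passes from positive to negative values, and $J(\cdot,x)$ is largest at an endpoint. □

A convex combination of averages is again an average. Jensen's inequality and Lemmas 3 and 4 therefore give, for any averages $\bar\xi_j$ of the $\xi_U$ and any $a_j\ge0$,

$$E_T\exp\Bigl(-\sum_ja_j\bar\xi_j(T)\Bigr)\le\Psi\Bigl(\sum_ja_j\Bigr). \tag{7}$$

Call a pixel *one-sided* if $X_j=0$ and $Y_j$ is Bernoulli with mean $\kappa_j$. Its parameter is $\kappa_j/(1-\kappa_j)=s_j$, as the notation requires.

THEOREM 5. *For independent pixels,*

$$1-AUC\le\tfrac12\Psi(\lambda)=\begin{cases}\frac12e^{-\lambda},&\lambda\le\lambda_*,\\ \Phi(-\sqrt\lambda),&\lambda\ge\lambda_*.\end{cases} \tag{8}$$

*For every $\lambda>0$, the right side is the supremum over all $n$ and all pixels with that value of $\lambda$. This remains so if we require $\operatorname{var}X_j=\operatorname{var}Y_j$.*

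*If $S\le\lambda_*$, then moreover*

$$1-AUC\le\tfrac12\prod_j(1+s_j)^{-1}. \tag{9}$$

*For every $n$ and all $s_1,\dots,s_n$, one-sided pixels give equality in (9).*

REMARK 6. Independence is essential. For $n=1$, inequality (9) holds for every $s$, by Lemma 2 and $E_T\xi_U(T)\ge1$. Thus the exact bound for one pixel is $AUC\ge1-1/(2+SNR^2)$. With dependence allowed, an image could consist of copies of that pixel.

On the other hand, a pixel may be any block of data independent of the other blocks. One then computes $s_j$ from any real function of the block, and the proof is unchanged.

PROOF OF THEOREM 5. Lemma 2 gives two estimates:

$$W_j\le e^{-\kappa_j\bar\xi_j},\qquad W_j\le\frac{1-s_j(\bar\xi_j-1)}{1+s_j}\le\frac{e^{s_j}}{1+s_j}\,e^{-s_j\bar\xi_j}. \tag{10}$$

With (4) and (7), the first proves (8). The second gives

$$2(1-AUC)\le e^S\Psi(S)\prod_j(1+s_j)^{-1},$$

which is (9) when $S\le\lambda_*$. A one-sided pixel has $W_j\equiv1-\kappa_j$, so equality holds in (9).

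To see that (8) is sharp, take $\kappa_j=\lambda/n$ and let $n\to\infty$. For Gaussian pixels with equal variances, (2) gives $1-AUC\to\Phi(-\sqrt\lambda)$.

Alternatively, let $-X_j$ and $Y_j$ be Bernoulli with mean $\varepsilon$. The variances are equal, $\kappa_j=2\varepsilon/(1+\varepsilon)$, and $W_j\equiv(1-\varepsilon)^2$. Hence $2(1-AUC)=(1-\varepsilon)^{2n}\to e^{-\lambda}$. □

The same argument bounds the whole curve.

THEOREM 7. *For independent pixels, put $Q=\Psi(\lambda/2)^2$. Then $\alpha(1-R(\alpha))\le Q/4$ for all $\alpha$, and*

$$R(\alpha)\ge\begin{cases}\alpha/Q,&0\le\alpha\le Q/2,\\ 1-Q/(4\alpha),&Q/2\le\alpha\le1/2,\\ 1-Q(1-\alpha),&1/2\le\alpha\le1.\end{cases} \tag{11}$$

*If $S\le2\lambda_*$, one may take $Q=\prod_j(1+s_j)^{-1}$ instead.*

*As a bound in terms of $\lambda$, (11) is best possible at every $\alpha$ when $\lambda\le2\lambda_*$. When $\lambda>2\lambda_*$, it is best possible at $\alpha=\Phi(-\sqrt{\lambda/2})$.*

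PROOF. By (7) and (10), the right side of (5) is at most $\sqrt{\tau Q}$, for either choice of $Q$.

Fix $0<\alpha<1$ with $\beta=1-R(\alpha)>0$. The concave function $R$ has a supporting line at $\alpha$, of some slope $\tau>0$. The minimum in (5) is then attained at $\alpha$, so

$$2\sqrt{\tau\alpha\beta}\le\tau\alpha+\beta\le\sqrt{\tau Q}.$$

This proves $\alpha\beta\le Q/4$, and with it the middle line of (11). The other two lines follow from concavity, $R(0)\ge0$ and $R(1)=1$.

For sharpness, take one-sided pixels and interchange $X_j$ and $Y_j$ for $j$ in a set $I$. The only image possible under both hypotheses is the zero image. Its two probabilities are

$$a_0=\prod_{j\in I}(1-\kappa_j),\qquad a_1=\prod_{j\notin I}(1-\kappa_j).$$

Thus $1-R(\alpha)=a_1(1-\alpha/a_0)_+$. With $Q=a_0a_1$, this gives equality in (11) at $\alpha=a_0/2$. The two extreme choices of $I$ give equality on the two linear pieces.

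Let $\kappa_j=\lambda/n$ and $n\to\infty$. Then $a_0a_1\to e^{-\lambda}$, and $a_0$ can approach any point of $[e^{-\lambda},1]$. This settles $\lambda\le2\lambda_*$. For larger $\lambda$, use Gaussian pixels, for which $1-R(\alpha)=\alpha$ at $\alpha=\Phi(-\sqrt{S/2})$. □

COROLLARY 8. *Suppose that in each of $n$ independent pixels the means differ by at least $\mu>0$ and both variances are at most $\sigma^2$. Let $z\ge\sqrt{\lambda_*}=1.2395\ldots$, and let $\alpha,\beta\in(0,1)$ satisfy $\alpha\beta\ge\Phi(-z)^2$. If*

$$n\ge4z^2\sigma^2/\mu^2+2z^2,$$

*then the most powerful test of level $\alpha$ has power at least $1-\beta$.*

*For $0<z<\sqrt{\lambda_*}$ and $\alpha=\beta=\Phi(-z)$, the statement is false, whatever constant replaces $2z^2$.*

PROOF. We have $\lambda\ge n\mu^2/(2\sigma^2+\mu^2)\ge2z^2$, so $Q\le4\Phi(-z)^2$.

For the converse, use the equal-variance Bernoulli pixels from the proof of Theorem 5, with $\varepsilon\to0$. The proposed sample size satisfies $n\varepsilon\to z^2$. The two errors of any test then sum to at least $(1-\varepsilon)^n\to e^{-z^2}>2\Phi(-z)$. □

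For equal errors, $4z^2\sigma^2/\mu^2$ is the Gaussian sample size. Up to the additive term, it is thus valid for all distributions exactly when the error level is at most $0.1075\ldots$. For $\alpha=0.05$ and $\beta=0.1$, the corollary gives the coefficient $8.65$, against the Gaussian $8.56$.

**3. Two-point laws—exact bounds for $n$ equal pixels.** Since $\kappa_j<1$, inequality (8) gives little credit to a strong pixel. We now remove this defect. Put

$$\delta_j=\frac{s_j}{2+s_j}.$$

Call a pixel *symmetric* if $X_j$ and $Y_j$ are Bernoulli with means $(1-\sqrt{\delta_j})/2$ and $(1+\sqrt{\delta_j})/2$. Its parameter is again $s_j$.

When all $s_j=s$, the values of $1-AUC$ for one-sided and for symmetric pixels are, respectively,

$$e_1=\tfrac12(1+s)^{-n},\qquad e_2=P(K<n)+\tfrac12P(K=n).$$

Here $K$ is binomial with parameters $2n$ and $(1+\sqrt\delta)/2$. A symmetric pixel has $W(t)=(1-\delta)(1+\cos tU)/2$ with $\tanh^2(U/2)=\delta$. So Lemma 3 gives

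$$2e_2=(1-\delta)^nE_T(1+\delta T^2)^{-n}. \tag{12}$$

THEOREM 9. (a) *For independent pixels, with $D=\sum_j\delta_j$,*

$$1-AUC\le\tfrac12\,e^{-D/2}I_0(D/2)\prod_j(1+s_j/2)^{-1}.$$

(b) *Let $e(n,s)$ be the supremum of $1-AUC$ over $n$ independent pixels, not necessarily identically distributed, with all $s_j=s$. Then*

$$e(n,s)=\begin{cases}e_1,&ns\le\lambda_*,\\ e_2,&n\delta\ge8.\end{cases}$$

(c) *There is an absolute constant $C$ such that, for all $n$ and $s$,*

$$\max(e_1,e_2)\le e(n,s)\le(1+C/n)\max(e_1,e_2).$$

REMARK 10. Part (a) improves (3) by the factor $e^{-D/2}I_0(D/2)$, which is less than one and asymptotic to $(\pi D)^{-1/2}$. By (12) and (16) below, it is asymptotically exact for equal pixels as $D\to\infty$.

The quantity $E_TW(T)^n$ is convex in the law of $r$. Dubins's theorem [8], the tool used in [6], therefore reduces its maximization for given $\Delta$ to laws with three atoms. Part (b) shows that two suffice in the stated ranges. We expect that $e(n,s)=\max(e_1,e_2)$ always, but between those ranges we have not proved this.

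The proof uses a second decomposition of $W$. Consider a pixel with $0<\Delta<1$, and put

$$b=1-\Delta=Ec^2,\qquad v=\operatorname{var}c=b-B^2,\qquad x=\frac{v}{b\Delta}.$$

Define

$$\theta=\Bigl(\frac{rc'-r'c}{c+c'}\Bigr)^2,\qquad w=\frac{2cc'\theta}{b\Delta},\qquad w_0=1-Ew,$$

with $\theta=0$ if $c=c'=0$. When $w>0$ we have $\theta=\tanh^2(U/2)$, and we set $\zeta_U(t)=(1-\cos tU)/\theta$. Then

$$W(t)/b=1-\Delta x-\tfrac12\Delta\,E[w\zeta_U(t)]. \tag{13}$$

By Lemma 3, $\zeta_U(T)$ has the law of $2T^2/(1+\theta T^2)$.

LEMMA 11. *We have $\theta\le1-cc'$, and*

$$0\le w_0\le(1+\Delta)x,\qquad E[w(b-cc')]\le\tfrac{17}4x,\qquad E[w(b-cc')^2]\le x .$$

PROOF. Convexity of the square gives $\theta\le(r^2c'+r'^2c)/(c+c')=1-cc'$. In particular, $cc'\theta\le1/4$. We also have the identity

$$4cc'\theta=(rc'-r'c)^2-\theta(c-c')^2. \tag{14}$$

Taking expectations,

$$b\Delta w_0=(Erc)^2+\tfrac12E[\theta(c-c')^2].$$

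Since $Er=0$, the right side lies between $0$ and $\Delta v+v$. This is the first estimate.

For the second, expand and use $r^2=1-c^2$:

$$\tfrac12E[(rc'-r'c)^2(b-cc')]=b^2-b^3-b(Erc)^2-Ec\,Ec^3+(Ec^3)^2+(Erc^2)^2 .$$

The Cauchy–Schwarz inequality gives

$$Ec\,Ec^3\ge b^2,\qquad (Ec^3)^2\le b^3+b\operatorname{var}(c^2),\qquad (Erc^2)^2\le\Delta\operatorname{var}(c^2).$$

So the expansion is at most $\operatorname{var}(c^2)$, which is at most $4v$ because $0\le c\le1$. Also

$$-E[\theta(c-c')^2(b-cc')]\le E[cc'\theta(c-c')^2]\le v/2 .$$

By (14), $E[w(b-cc')]\le(8v+v/2)/(2b\Delta)=17x/4$.

Finally, $w\le1/(2b\Delta)$ and $E(b-cc')^2=2bv$. Hence $E[w(b-cc')^2]\le v/\Delta\le x$. □

LEMMA 12. *Let $0<\Delta<1$ and $D=n\Delta\ge8$. Define*

$$\gamma(\theta)=E_T\Bigl(1-\frac{\Delta T^2}{1+\theta T^2}\Bigr)_+^n,\qquad0\le\theta\le1,$$

*and let $\gamma_0=\gamma(\Delta)$ and $\Gamma=\max(0,\sup\gamma'')$. Then $\gamma$ is nondecreasing, and*

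$$\tfrac{17}4\gamma'(\Delta)+\tfrac12\Gamma+(1+\Delta)^{-n}\le\gamma_0. \tag{15}$$

PROOF. Monotonicity is clear. Note that $n\ge9$. For any $D>0$,

$$\gamma_0=E_T(1+\Delta T^2)^{-n}\ge\frac1\pi\int e^{-(D+1)t^2}dt=\frac1{\sqrt{\pi(D+1)}}. \tag{16}$$

The ratio $\gamma'(\Delta)/\gamma_0$ is the mean of $Dt^4/(1+\Delta t^2)$ under the density proportional to $(1+\Delta t^2)^{-n}/(1+t^2)$. Removing the factor $1/(1+t^2)$, which decreases in $|t|$, increases this mean. Integration by parts then gives

$$\frac{\gamma'(\Delta)}{\gamma_0}\le\frac32\,\frac{\int t^2(1+\Delta t^2)^{-n}dt}{\int(1+\Delta t^2)^{-n}dt}=\frac3{2(2n-3)\Delta}\le\frac3{4D-6}.$$

Next put $y=T^2/(1+\theta T^2)$, so that $\partial_\theta y=-y^2$. Differentiating twice and dropping a negative term,

$$\Gamma\le n(n-1)\Delta^2\sup_{y\ge0}y^4e^{-(n-2)\Delta y}=\Bigl(\frac4e\Bigr)^4\frac{n^3(n-1)}{(n-2)^4D^2}\le\frac{11.4}{D^2}.$$

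Also $(1+\Delta)^{-n}\le2^{-D}$. Thus the left side of (15), divided by $\gamma_0$, is at most

$$\frac{51}{16D-24}+\sqrt{\pi(D+1)}\Bigl(\frac{5.7}{D^2}+2^{-D}\Bigr).$$

This decreases for $D\ge8$, and at $D=8$ it is less than $0.99$. □

PROOF OF THEOREM 9. If some $\Delta_j=1$, then $W_j\equiv0$ and $AUC=1$. So assume that all $\Delta_j<1$.

(a) Since $w_0\le2x$, (13) gives

$$W\le b(1-\Delta\bar\zeta/2)\le be^{-\Delta\bar\zeta/2},\qquad\bar\zeta=E[w\zeta_U]+w_0 .$$

Here $\bar\zeta$ is an average of the $\zeta_U$ and the constant 1. Each $\zeta_U(T)$ is stochastically larger than $2T^2/(1+T^2)$, which has the law of $1-\cos\varphi$. Hence $E_Te^{-a\zeta_U(T)}\le e^{-a}I_0(a)$ for $a\ge0$. The constant 1 obeys the same bound, since $I_0\ge1$.

Jensen's inequality and (4) now give (a) with $\Delta_j$ in place of $\delta_j$, where we note that $(1+s_j/2)^{-1}=1-\delta_j$. The resulting bound decreases in each $\Delta_j$, and $\Delta_j\ge\delta_j$ by Lemma 2.

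(b) The first line is (9). For the second, Hölder's inequality gives

$$E_T\prod_jW_j\le\prod_j(E_TW_j^n)^{1/n}.$$

Since (12) decreases in $\delta$ and $\Delta_j\ge\delta$, it suffices to prove that

$$E_TW(T)^n\le b^n\gamma_0$$

for a single pixel with $D=n\Delta\ge8$.

Put $\eta=x-w_0/(1+\Delta)$, which is nonnegative by Lemma 11. By (13),

$$0\le W/b\le V-\Delta\eta,\qquad V=E\bigl[w(1-\Delta\zeta_U/2)_+\bigr]+\frac{w_0}{1+\Delta}.$$

As $0\le V\le1$, we have $W/b\le e^{-\Delta\eta}V$. The weights in $V$ have total mass one, so Jensen's inequality gives

$$E_TW^n\le b^ne^{-D\eta}\bigl\{E[w\gamma(\theta)]+w_0(1+\Delta)^{-n}\bigr\}.$$

Use $\theta\le1-cc'$, and expand about $\Delta=1-b$:

$$\gamma(\theta)\le\gamma(1-cc')\le\gamma_0+\gamma'(\Delta)(b-cc')+\tfrac12\Gamma(b-cc')^2 .$$

Put $\ell=\gamma_0-(1+\Delta)^{-n}$. By Lemmas 11 and 12, $0\le\ell\le\gamma_0$, and the expression in braces is at most

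$$\gamma_0-\ell w_0+\ell x\le\gamma_0+\ell\eta\le\gamma_0(1+\eta).$$

Here we used $x\le\eta+w_0$. Since $e^{-D\eta}(1+\eta)\le1$, this proves (b).

(c) The lower bound is given by the two examples. By (b), we may assume $D=n\delta<8$. For $n<16$, part (a) and (16) give $e(n,s)\le\sqrt{9\pi}\,e_2$.

For $n\ge16$ we have, uniformly in $D<8$,

$$\lambda=2D+O(1/n),\qquad 2e_1=(1+O(1/n))e^{-2D}.$$

By (12) and (6),

$$2e_2\ge(1-\delta)^nE_Te^{-DT^2}=(1+O(1/n))\,2\Phi(-\sqrt{2D}).$$

On $[0,16]$ the function $\Psi$ is Lipschitz and bounded away from zero. So (8) completes the proof. □

**4. Chebyshev's association inequality—upper bounds for the AUC.** Means and variances alone give no upper bound, since two laws with given moments can be mutually singular. We use instead the Bhattacharyya coefficients $B_j$, assumed positive. No moment assumptions are made in the next theorem.

The approximation $AUC\approx\Phi\bigl(\sqrt{-4\sum\log B_j}\bigr)$ of [2] is exact for Gaussian pixels with equal variances. Replacing $-\log B_j^2$ by $B_j^{-2}-1$ turns it into an upper bound, provided the result is large enough.

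We need Chebyshev's association inequality. For nonnegative nonincreasing functions of one real random variable, the mean of the product is at least the product of the means.

THEOREM 13. *For independent pixels, let $h_j=B_j^{-2}-1$ and $H=\sum_jh_j$. If $H\ge4/3$, then*

$$AUC\le\Phi(\sqrt{2H}).$$

*For every such $H$, the right side is the supremum over all $n$ and all pixels with that value of $H$.*

REMARK 14. Some restriction on $H$ is necessary. For one standard logistic pixel shifted by a small $\mu>0$, the AUC is $1/2+\mu/6+o(\mu)$. The bound would be $1/2+\mu/\sqrt{12\pi}+o(\mu)$, which is smaller. We do not claim that $4/3$ is the best threshold.

PROOF OF THEOREM 13. We have

$$1-\cos tU\le t^2(\cosh U-1), \tag{17}$$

and $cc'\cosh U=1-rr'$ when $cc'>0$. Therefore $W(t)\ge B^2-t^2(1-B^2)$. Since also $W\ge0$,

$$W_j(t)\ge\frac{(1-h_jt^2)_+}{1+h_j}=e^{-h_j(1+t^2)}g_j(t),\qquad g_j(t)=\frac{e^{h_j}}{1+h_j}(1-h_jt^2)_+e^{h_jt^2}.$$

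Each $g_j$ is nonincreasing in $|t|$. Let $\nu$ be the probability measure with density proportional to $e^{-Ht^2}/(1+t^2)$. By (4), (6) and Chebyshev's inequality,

$$2(1-AUC)\ge2\Phi(-\sqrt{2H})\prod_j\int g_j\,d\nu .$$

It remains to show that each integral is at least one. We drop the index $j$.

Suppose that $h\ge1$. Under $\nu$, the variable $ht^2\le Ht^2$ is stochastically smaller than $G^2/2$, with $G$ standard normal. Hence

$$\int g\,d\nu\ge\frac e2\,E\bigl[(1-G^2/2)_+e^{G^2/2}\bigr]=\frac{2e}{3\sqrt\pi}>1 .$$

Suppose that $h<1$, and let $m_k=\int t^kd\nu$. Integration by parts gives

$$2H(m_2+m_4)=1+m_2,\qquad 2Hm_4\le3m_2 .$$

Therefore

$$m_4\le\frac3{4H(H+1)}\le\frac{27}{112}<1-\frac2e\le\int_0^1ye^{-hy}dy .$$

It follows that $h^2m_4\le1-(1+h)e^{-h}$. Since $(1-y)_+e^y\ge1-y^2$ for $y\ge0$,

$$\int g\,d\nu\ge\frac{e^h}{1+h}(1-h^2m_4)\ge1 .$$

Finally, Gaussian pixels with equal variances have $h_j=e^{s_j/2}-1$. Taking $h_j=H/n$ gives $S\to2H$, and (2) shows that the bound is sharp. □

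For photon counts, as in emission tomography, neither bound needs a correction for strong pixels, and the upper bound needs no threshold.

THEOREM 15. *Let the independent pixels $X_j$ and $Y_j$ be Poisson, with means $a_j\ne a_j'$. Thus $S=\sum_j(a_j'-a_j)^2/(a_j+a_j')$. Then*

$$\min\{\Phi(\sqrt S),\,1-\tfrac12e^{-S}\}\le AUC\le\Phi\Bigl(\Bigl[2\sum_j\bigl(\sqrt{a_j'}-\sqrt{a_j}\bigr)^2\Bigr]^{1/2}\Bigr).$$

*In particular, if $S\ge\lambda_*$ and $1/2\le a_j'/a_j\le2$ for all $j$, then*

$$\Phi(\sqrt S)\le AUC\le\Phi(1.015\sqrt S).$$

PROOF. Put $U_j=\frac12|\log(a_j'/a_j)|$ and $\rho_j=\operatorname{sech}U_j=2\sqrt{a_ja_j'}/(a_j+a_j')$. Summing the Poisson series gives

$$W_j(t)=\exp\{-(a_j+a_j')(1-\rho_j\cos tU_j)\}=e^{-s_j\xi_{U_j}(t)}.$$

The lower bound follows from (4) and (7). By (17),

$$W_j(t)\ge\exp\bigl\{-\bigl(\sqrt{a_j'}-\sqrt{a_j}\bigr)^2(1+t^2)\bigr\},$$

and the upper bound follows from (4) and (6).

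For the last assertion, note that $\bigl(\sqrt{a_j'}-\sqrt{a_j}\bigr)^2=s_j/(1+\rho_j)$ and $\rho_j\ge2\sqrt2/3$. □

Thus, for Poisson data with contrast ratios at most two and a predicted AUC of at least $0.893$, formula (2) never overstates the ideal observer's performance. It understates $\Phi^{-1}(AUC)$ by at most 1.5%, however few photons each pixel receives.
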